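\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\ot}{\overline{\theta}}
\newcommand{\om}{\overline{\mu}}
\newcommand{\os}{\overline{s}}
\newcommand{\ov}{\overline{v}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\td}{\,\mathrm{d}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1:}}
\newcommand{\step}[1]{\medskip\noindent\underline{#1:}}

\begin{document}

\title[Informationally Robust Bundling without Symmetry]{Informationally Robust Bundling without Symmetry: Sharp Worst-Case Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A seller of $n$ goods with additive values knows the prior distribution of the values but not what buyers learn about them, and maximizes her worst-case revenue. Deb and Roesler showed that, with one buyer and an exchangeable prior, it is optimal to sell only the grand bundle. We determine how much bundling can lose when the prior is an arbitrary distribution with bounded support. With $N\geq 2$ buyers who have pure common values, bundling secures a fraction $1-1/N$ of the optimal guarantee, and no larger fraction holds for all $n$. For every $N\geq1$, bundling with $N+1$ such buyers guarantees at least as much as any mechanism with $N$. With one buyer, the worst-case ratio of the optimal guarantee to that of bundling is $\Theta(2^n)$; for a fully informed buyer, the corresponding ratio is known to be infinite already with two goods. If the single buyer's value for the bundle never exceeds $H$ times its mean, the worst-case ratio over all $n$ is $(1+o(1))\log\log H$.
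\end{abstract}

\maketitle

\section{Introduction}

How much can a seller of several goods lose by offering only the grand bundle? If the buyer knows his values, she can lose almost everything: with two correlated goods, bundling may earn an arbitrarily small fraction of the optimal revenue \citep{HN}. \citet{DR21} reach the opposite answer for a seller who does not know what the buyer has learned and who ranks mechanisms by their worst case. When the prior is exchangeable, she loses nothing. Their proof uses symmetry to turn a signal about the bundle into posterior estimates that lie on the diagonal, and they end by raising the case of asymmetric priors.

Exact optimality cannot be expected for all priors. The question that remains is whether informational robustness supports bundling in general, or whether the unbounded losses of the Bayesian model return once symmetry is dropped. We answer this question for additive values and arbitrary priors with bounded support. We also allow several buyers, provided that they share the same values. Write $\Pi_N$ for the best revenue guarantee with $N$ buyers, and $B_N$ for the best guarantee from selling only the grand bundle.

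\medskip

Our first result is that
\[
\Pi_N\leq B_{N+1}\quad\text{for }N\geq1,\qquad\text{and}\qquad B_N\geq\Big(1-\frac1N\Big)\Pi_N\quad\text{for }N\geq2 .
\]
Both inequalities hold for any number of goods, any marginals and any correlation. The first is a theorem in the style of \citet{BK}: one more buyer is worth at least as much as every refinement of multi-dimensional design. The second says that a seller with ten buyers secures ninety percent of the optimal guarantee while knowing only the distribution of the total value. Over all numbers of goods, the constant $1-1/N$ is best possible.

The constant vanishes at $N=1$, so the original model of Deb and Roesler needs a finer analysis. We give two sharp bounds for it. If the value of the bundle is at most $H$ times its mean, the largest possible ratio $\Pi_1/B_1$ is $(1+o(1))\log\log H$. If instead the number of goods is fixed and the range of values is unrestricted, then
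\[
2^{n-1}\ \leq\ \sup\frac{\Pi_1}{B_1}\ \leq\ C\,2^n
\]
for an absolute constant $C$. Informational robustness therefore removes the infinite gap of the Bayesian model. It does not make simple mechanisms nearly optimal for every prior. The lower bound is approached by heavy-tailed priors under which all goods have almost the same value in every state. For these priors, every mechanism whose payment increases with the buyer's estimates also loses an exponential factor.

\medskip

Two ideas drive the results. The first replaces symmetry by a withheld signal. Take an information structure about the value of the bundle with $N+1$ independent exponential signals, and show only $N$ of them. The virtual value of each good is then equal to a conditional expectation of its value, so it is nonnegative whatever the prior. The seller cannot gain by holding back any good, and her revenue is bounded by a quantity that depends only on the total value.

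The second idea is geometric. The infinite Bayesian gap comes from a long sequence of ever rarer and richer types, each of which is sold its own lottery. Nature can dilute a rare type so that its value appears at any earlier place in the sequence. A type therefore contributes to the guarantee only if it weakly gains from \emph{every} earlier change of allocation in the menu. We show that this requirement caps the total contribution at order $2^n$, and that a recursive zigzag attains this order.

\subsection*{Related Literature}

\citet{RS} and \citet{Du} solve the problem with one good and one buyer. The published version of Deb and Roesler's paper \citep{DR24} shows that goods which can be permuted without changing the prior should be bundled. \citet{CZ} extend the optimality of bundling to priors that consist of a comonotone component and mean-zero idiosyncratic components. These are exact results for special priors, and they do not bound the loss for other priors. \citet{PY} obtain nested bundling when the buyer chooses his signal in equilibrium.

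For one good and several buyers with common values, \citet{Du} shows that the guarantee converges to the full surplus for each fixed prior, and \citet{BD21} find the optimal auction. That convergence is not uniform in the prior, so it does not yield our bounds. \citet{BD24} describe robust mechanisms, including multi-good auctions, through linear programs with ordered messages and signals. Proportional auctions, independent exponential signals and the bounds from local deviations are due to Brooks and Du. Lemmas \ref{lem:lower} and \ref{lem:upper} are versions of their arguments, proved here for completeness. To our knowledge, the comparison of $N$ with $N+1$ buyers and the bounds on the loss from bundling are new.

In the Bayesian model, the infinite gap is due to \citet{BCKW} and \citet{HN}. We borrow their device of placing types at widely separated scales. \citet{BHN} bound the revenue of monotone mechanisms, and Corollary \ref{cor:mono} uses their argument. Multi-good theorems of the Bulow--Klemperer type begin with \citet{EFFTW}. The closest is that of \citet{Huang}: with independent regular private values, a bundle auction with two bidders earns at least the optimal revenue from one. Our setting has common values and unknown information, and our theorem needs neither independence nor regularity.

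Finally, Lemma \ref{lem:chain} is related to the problem of chasing nested convex bodies \citep{BKLLS}. Its proof uses simplices of nearly maximal determinant, as in Auerbach's lemma and the barycentric spanners of \citet{AK}.

\section{The Model}\label{sec:model}

A seller has one unit of each of $n\geq1$ goods and no costs. She faces $N\geq 1$ risk-neutral buyers. For $w\in\R^n$ we write $\overline w=w_1+\dots+w_n$ and $\|w\|=|w_1|+\dots+|w_n|$. The vector of ones is $\one$, and logarithms are natural.

\head{Values} The vector of values $\theta\in\R^n_+$ is drawn from a prior $F$ with bounded support, and $\om=\E[\ot]>0$. Values are additive and common. A buyer who receives the goods with probabilities $q\in[0,1]^n$ and pays $t$ obtains $\theta\cdot q-t$.

\head{Signals} An \emph{information structure} is a joint distribution of $\theta$ and one private signal for each buyer, with marginal $F$ on $\theta$. Signal spaces are standard Borel.

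\head{Mechanisms} A mechanism gives each buyer $i$ a set of messages. It maps message profiles to allocations $q_i\in[0,1]^n$, with $\sum_iq_i\leq\one$, and to payments $t_i$. Each buyer has an opt-out message that yields no goods and no payment. The mechanism is \emph{finite} if its message sets are finite. It is a \emph{bundling mechanism} if every $q_i$ is always a multiple of $\one$. Lotteries over the grand bundle, and hence random prices for it, count as bundling.

\head{Guarantees} The \emph{guarantee} of a mechanism is the infimum of its expected revenue over all information structures and all Bayes--Nash equilibria. With one buyer, an equilibrium is a best response. Let $\Pi_N(F)$ be the supremum of the guarantee over finite mechanisms, and $B_N(F)$ the supremum over finite bundling mechanisms. We omit $F$ when it is clear.

\head{Ranks} Let $U$ be uniform on $(0,1)$ and jointly distributed with $\theta$ so that $\ot$ is a nondecreasing function of $U$. Atoms of $\ot$ are split by independent randomization. Let $G_N$ be the Gamma distribution with density $g_N(x)=x^{N-1}e^{-x}/(N-1)!$, which is the law of a sum of $N$ independent standard exponential variables. Put $Y_N=G_N^{-1}(U)$, so that $Y_1\leq Y_2\leq\cdots$. Define
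\[
R_N=(N-1)\,\E\big[\ot/Y_N\big]\quad(N\geq2),\qquad\qquad \Lambda(z)=\E\big[\ot\,;\,Y_1\leq z\big]\quad(z>0).
\]
Both depend only on the distribution of $\ot$.

\subsection{Discussion of the model}

We use finite mechanisms so that no guarantee holds merely because equilibria fail to exist. This restriction plays no part in our upper bounds. Each of them exhibits one information structure under which no equilibrium of any mechanism, finite or not, earns more (payments are assumed integrable). The theorems therefore remain true if $\Pi_N$ is replaced by the min-max revenue, where nature moves first and the seller selects the equilibrium.

With one buyer, the upper bounds also cover the non-additive values of \citet{DR21}. In that model, payoffs are $\theta\cdot q-t$ with $q$ in a compact convex set $\mathcal Q$ that contains $0$ and $\one$, and $0\leq\theta\cdot q\leq\ot$. The proofs apply with $\mathcal Q$ in place of $[0,1]^n$, with $\mathcal Q-\mathcal Q$ in place of $[-1,1]^n$, and with the seminorm $\|w\|=\max_{p\in\mathcal Q-\mathcal Q}p\cdot w$. With several buyers, common values are a real restriction: they remove any efficiency reason to give different goods to different buyers.

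\section{The value of one more buyer}\label{sec:comp}

Our first main result compares bundling with the optimal mechanism for every prior.

\begin{theorem}\label{thm:comp}
Suppose values are additive and common, and the prior has bounded support.
\begin{enumerate}[leftmargin=*]
\item \emph{One more buyer:} $\Pi_N\leq R_{N+1}\leq B_{N+1}$ for every $N\geq1$.
\item \emph{The same buyers:} $B_N\geq R_N\geq(1-1/N)\,\Pi_N$ for every $N\geq2$.
\item \emph{Sharpness:} For every $N\geq1$, the infimum of $B_N/\Pi_N$ over all numbers of goods and all such priors is $1-1/N$.
\end{enumerate}
\end{theorem}

For a single good, $R_N$ is the guarantee that \citet{BD21} obtain for a seller who must sell. It thus plays the role that the auction without a reserve price plays in the theorem of Bulow and Klemperer.

The proof also bears on buyer-optimal learning. Following Deb and Roesler, an \emph{outcome} for a single buyer is a signal together with a mechanism that is optimal for the seller given that signal, with ties broken in her favor.

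\begin{corollary}\label{cor:eff}
With one buyer and any prior with bounded support, there is an outcome in which the seller posts the price $R_2$ for the grand bundle and the buyer always buys. The supremum of consumer surplus over all outcomes lies between $\om-R_2$ and $\om-\Pi_1$.
\end{corollary}

\subsection{Proof of Theorem \ref{thm:comp}}

We need one tool for each side of the problem. A \emph{path} is a continuous function $Q:[0,\infty)\to[0,1]^n$ with $Q(0)=0$ that has finitely many linear pieces, the last of which is constant. Given a path, define the bounded function
\[
a(x)=Q'(x)+(N-1)\frac{Q(x)}{x},\qquad\text{and put}\qquad V(Q)=\inf\E[\theta\cdot a(X)].
\]
The infimum is over all joint distributions with $\theta\sim F$ and $X\sim G_N$.

\begin{lemma}\label{lem:lower}
For every path, $\Pi_N\geq V(Q)$. If $Q(x)$ is always a multiple of $\one$, then $B_N\geq V(Q)$.
\end{lemma}

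The proof, which uses a proportional auction, is in Appendix \ref{app}. For the path $Q(x)=\min\{x/z,1\}\one$ we have $a=\kappa_z\one$, where $\kappa_z(x)=N/z$ for $x<z$ and $\kappa_z(x)=(N-1)/x$ for $x>z$. As $\kappa_z$ is nonincreasing, the rearrangement inequality shows that $X=Y_N$ attains the infimum. Hence $B_N\geq\E[\ot\,\kappa_z(Y_N)]$. Letting $z\downarrow0$ when $N\geq2$, we obtain
\begin{equation}\label{eq:basic}
B_N\geq R_N\quad(N\geq2),\qquad\qquad \Lambda(z)\leq zB_1\quad(z>0).
\end{equation}

\begin{lemma}\label{lem:upper}
Suppose the signals $\xi_1,\dots,\xi_N$ are independent standard exponential variables and $\E[\theta\mid\xi_1,\dots,\xi_N]=s(X)$, where $X=\sum_i\xi_i$ and $s$ is bounded and Lipschitz. If $s-s'\geq0$ in every coordinate almost everywhere, then revenue in any equilibrium of any mechanism is at most $\E[\os(X)-\os'(X)]$.
\end{lemma}

\begin{proof}
Let $q_i$ and $t_i$ be buyer $i$'s expected allocation and payment given the signal profile, and let $u_i=\E[s(X)\cdot q_i-t_i]$. He could opt out when $\xi_i<\delta$ and otherwise act as if his signal were $\xi_i-\delta$. Because the exponential distribution is memoryless, this deviation yields $e^{-\delta}\E[s(X+\delta)\cdot q_i-t_i]$. It is unprofitable, so
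\[
(e^{\delta}-1)u_i\geq\E\big[(s(X+\delta)-s(X))\cdot q_i\big].
\]
Divide by $\delta$ and let $\delta\downarrow0$. Dominated convergence gives $u_i\geq\E[s'(X)\cdot q_i]$. Revenue is therefore at most $\E[(s(X)-s'(X))\cdot\sum_iq_i]$, and $\sum_iq_i\leq\one$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comp} and Corollary \ref{cor:eff}]
The first step proves the inequalities, and the second shows that the constant is sharp.

\step{Step 1} \emph{Withholding a signal.} Let $v(y)=\E[\theta\mid Y_{N+1}=y]$. We choose a version that is bounded and nonnegative, with $\ov$ nondecreasing. The individual coordinates of $v$ need not be monotone.

Given $(\theta,U)$, draw $(\xi_1,\dots,\xi_{N+1})$ uniformly from the nonnegative vectors whose sum is $Y_{N+1}$. The $\xi_i$ are then independent standard exponential variables, and the conditional mean of $\theta$ given all of them is $v(\sum_i\xi_i)$. Show $\xi_i$ to buyer $i$ for $i\leq N$, and show $\xi_{N+1}$ to nobody. The conditional mean of $\theta$ given the buyers' signals is $s(\xi_1+\dots+\xi_N)$, where
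\[
s(x)=\int_0^\infty v(x+z)e^{-z}\td z=e^x\int_x^\infty v(y)e^{-y}\td y .
\]
This function is bounded and Lipschitz, and $s-s'=v\geq0$ almost everywhere. By Lemma \ref{lem:upper}, revenue is at most
\[
\int_0^\infty\ov(x)g_N(x)\td x=\int_0^\infty\ov(y)\frac Ny\,g_{N+1}(y)\td y=R_{N+1}.
\]
A finite mechanism has an equilibrium under this information structure, because the signals are independent and payoffs are bounded \citep{MW}. Hence $\Pi_N\leq R_{N+1}$, which with \eqref{eq:basic} proves part (1). For $N\geq2$, the inequality $Y_{N+1}\geq Y_N$ gives
\[
\Pi_N\leq N\,\E[\ot/Y_{N+1}]\leq N\,\E[\ot/Y_N]=\frac N{N-1}R_N,
\]
which proves part (2).

When $N=1$, the function $\os$ is nondecreasing and $\os(0)=R_2$. The buyer therefore always accepts the price $R_2$, and this price attains the upper bound on revenue. He is left with $\om-R_2$. In any outcome the seller earns at least $\Pi_1$ and total surplus is at most $\om$. This proves the corollary.

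\step{Step 2} \emph{Sharpness.} Write $g=g_N$. Fix $\rho>1$ and $z_0\geq2N$, and put $z_j=z_0\rho^j$. For $y\geq z\geq2N$ we have $g(y)\leq g(z)e^{-(y-z)/2}$, so
\begin{equation}\label{eq:tail}
1-G_N(z)\leq2g(z).
\end{equation}
Define a nondecreasing Lipschitz function by
\[
\psi(y)=\begin{cases}e^{y-z_0}/g(z_0)&\text{if }y\leq z_0,\\ 1/g(y)&\text{if }z_0\leq y\leq z_n,\\ 1/g(z_n)&\text{if }y\geq z_n.\end{cases}
\]
The prior is generated by $Y\sim G_N$. One good is worth $\psi(Y)$ and the others are worth nothing. The valuable good is $j$ if $z_{j-1}\leq Y<z_j$; it is good $1$ if $Y<z_0$ and good $n$ if $Y\geq z_n$.

To bound $B_N$, treat the bundle as a single good and let $Y$ be the sum of the buyers' exponential signals. On the three intervals above, $\psi-\psi'$ equals $0$, $(N-1)/(yg(y))$ and $1/g(z_n)$, respectively. Lemma \ref{lem:upper} and \eqref{eq:tail} give
\begin{equation}\label{eq:exB}
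B_N\leq(N-1)\,n\log\rho+\frac{1-G_N(z_n)}{g(z_n)}\leq(N-1)\,n\log\rho+2 .
\end{equation}

To bound $\Pi_N$, use the path with coordinates $Q_j(x)=\min\{x/z_j,1\}$, for which $a_j=\kappa_{z_j}$. We have $\E[\theta_j]\geq z_j-z_{j-1}$ and $\theta_j\leq1/g(z_j)$. For every joint distribution of $\theta$ and $X$, \eqref{eq:tail} then implies
\[
\E[\theta_ja_j(X)]\geq\frac N{z_j}\,\E[\theta_j\,;\,X<z_j]\geq\frac N{z_j}\,(z_j-z_{j-1}-2).
\]
Summing over $j$ and applying Lemma \ref{lem:lower},
\begin{equation}\label{eq:exP}
\Pi_N\geq Nn\Big(1-\frac1\rho-\frac2{z_0}\Big).
\end{equation}
Let $n$ and $z_0$ tend to infinity, and then let $\rho\downarrow1$. The ratio of the bound in \eqref{eq:exB} to the bound in \eqref{eq:exP} tends to $1-1/N$. Together with part (2), this proves part (3).
\end{proof}

\subsection{A single buyer and the range of values}

Part (3) of Theorem \ref{thm:comp} shows that no constant bound holds with one buyer. The next result, proved in Appendix \ref{app}, shows that a large loss requires an enormous range of values.

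\begin{theorem}\label{thm:range}
Suppose there is one buyer with additive values, and $\ot\leq H\om$ almost surely. Then
\[
\Pi_1\leq R_2\leq\big(4+\log\log(eH)\big)B_1 .
\]
As $H\to\infty$, the supremum of $\Pi_1/B_1$ over all numbers of goods and all such priors is $(1+o(1))\log\log H$.
\end{theorem}

For exchangeable priors, Deb and Roesler show that the maximal consumer surplus is $\om-B_1$. By Corollary \ref{cor:eff}, for any prior covered by Theorem \ref{thm:range} the corresponding supremum is $\om-cB_1$ with $1\leq c\leq4+\log\log(eH)$.

\section{A single buyer and the number of goods}\label{sec:goods}

We now fix the number of goods and let the range of values be arbitrarily large. This is the regime in which the Bayesian gap is infinite.

\begin{theorem}\label{thm:goods}
Suppose there is one buyer with additive values for $n$ goods.
\begin{enumerate}[leftmargin=*]
\item \emph{Upper bound:} For every prior with bounded support, there is a signal under which no mechanism earns more than $20000\cdot2^nB_1$. In particular, $\Pi_1\leq20000\cdot2^nB_1$.
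\item \emph{Lower bound:} For every $\varepsilon>0$, there is a prior with finite support for which $\Pi_1\geq(2^{n-1}-\varepsilon)B_1$. It can be chosen so that $\theta_j\leq(1+\varepsilon)\theta_{j'}$ for all goods $j,j'$ in every state.
\end{enumerate}
\end{theorem}

We have not tried to optimize the constant. If all goods have exactly the same value in every state, bundling is optimal. Part (2) shows that arbitrarily small proportional differences between the goods can produce the worst possible order of loss.

The loss is not peculiar to bundling. Call a mechanism \emph{monotone} if the buyer has a best response whose expected payment is nondecreasing in his posterior mean $s\in\R^n_+$. Separate sales are monotone, as is the sale of any partition of the goods into bundles at random prices.

\begin{corollary}\label{cor:mono}
With one buyer, for every $n$ and $\varepsilon>0$ there is a prior $F$ with finite support such that:
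\begin{enumerate}[leftmargin=*]
\item no monotone mechanism guarantees more than $(n2^{1-n}+\varepsilon)\Pi_1(F)$;
\item if the value of every good is raised to $\ot$, the resulting prior $F'$ has $\Pi_1(F')\leq(n2^{1-n}+\varepsilon)\Pi_1(F)$.
\end{enumerate}
\end{corollary}

The proof is in Appendix \ref{app}. For $n\geq3$, part (2) shows that the non-monotonicity of optimal revenue found by \citet{HR} persists under informational robustness.

\subsection{Proof of Theorem \ref{thm:goods}}

We first record the value of bundling. The formula restates the results of \citet{RS} and \citet{Du}; Appendix \ref{app} has a short proof.

\begin{lemma}\label{lem:formula}
$B_1=\sup_{z>0}\Lambda(z)/z$, and there is a signal under which no bundling mechanism earns more than $B_1$.
\end{lemma}

Both parts of the theorem reduce to a geometric problem. A \emph{chain} consists of allocations $y_0,\dots,y_T\in[0,1]^n$ and vectors $w_1,\dots,w_T\in\R^n$ such that, with $\Delta_r=y_r-y_{r-1}$,
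\[
w_t\cdot\Delta_r\geq0\qquad\text{whenever }1\leq r\leq t\leq T.
\]
Its \emph{gain} is $\Gamma=\sum_tw_t\cdot\Delta_t$. The key fact is that the gain has a bound that does not depend on $T$.

\begin{lemma}\label{lem:chain}
Suppose the vectors $w_t$ of a chain lie in an affine subspace of dimension at most $m$ and have diameter $D$. Then, for every $\eta\in(0,1]$,
\[
\Gamma\leq2^m\Big[e^\eta\,w_T\cdot(y_T-y_0)+\frac{1200}{\eta^2}\,D\Big].
\]
\end{lemma}

\begin{proof}
We use induction on $m+T$, for all $\eta$ simultaneously. If $D=0$, then $\Gamma=w_T\cdot(y_T-y_0)\geq0$ and the claim holds. This covers $m=0$ and $T=1$. Assume $D>0$, and put
\[
\gamma=e^{\eta/2}<2,\qquad\delta=10^{-4}\eta^2,\qquad\sigma=\delta D,\qquad W_t=\{w_t,\dots,w_T\}.
\]

\emph{Phases.} A \emph{frame of order $d\geq0$ at time $t$} consists of points $u_0,\dots,u_d\in W_t$ and vectors $p_1,\dots,p_d\in[-1,1]^n$. Its matrix $M$ has the columns $(1,p_1\cdot u_i,\dots,p_d\cdot u_i)^{\top}$ for $i=0,\dots,d$. Its \emph{score} is $|\det M|/\sigma^d$. The score is $1$ if $d=0$, and it is $0$ if $d>m$. For $d\geq1$, subtracting the first column from the others shows that the score is at most $d!\,D^d/\sigma^d\leq(d/\delta)^d$.

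Let $\Psi_t\geq1$ be the largest score of a frame at time $t$. It is nonincreasing in $t$, and frames of order one give $\Psi_1\geq1/\delta>\gamma$. The \emph{phases} are the nonempty sets
\[
I_\ell=\{t:\gamma^\ell\leq\Psi_t<\gamma^{\ell+1}\},\qquad\ell=0,1,\dots.
\]
They partition $\{1,\dots,T\}$ into intervals. For each phase, fix a frame of largest score at its last time, and call the order of this frame the order of the phase.

Only $I_0$ can have order zero. If $I_\ell$ has order $d\geq1$, then $\gamma^\ell\leq(d/\delta)^d$. Since $\log(d/\delta)\leq(d+9)/\eta$, this implies $\ell\leq2d(d+9)/\eta^2$. So at most $(1+2d(d+9))/\eta^2$ phases have order $d$. Give a phase of order $d$ the weight $c_d=(d+1)2^{-d}\leq1$. The identities $\sum_dc_d=4$, $\sum_ddc_d=8$ and $\sum_dd^2c_d=32$ show that
\begin{equation}\label{eq:weights}
\text{the total weight of the phases is at most }212/\eta^2 .
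\end{equation}

\emph{Reducing the dimension within a phase.} Fix a phase $\{a+1,\dots,b\}$ of order $d$, with its frame at time $b$. Define affine functions $\lambda_0,\dots,\lambda_d$ and an affine residual by
\[
M\lambda(w)=(1,p_1\cdot w,\dots,p_d\cdot w)^\top,\qquad\res(w)=w-\sum_i\lambda_i(w)u_i .
\]
Note that $\sum_i\lambda_i(w)=1$.

Let $t$ belong to the phase. Replacing $u_i$ by $w_t$ gives a frame at time $t$, whose score is $|\lambda_i(w_t)|\Psi_b$ by Cramer's rule. Adding the point $w_t$ and any $p\in[-1,1]^n$ also gives a frame at time $t$. Subtracting $\lambda_i(w_t)$ times column $i$ from its last column, for each $i$, shows that its score is $|p\cdot\res(w_t)|\Psi_b/\sigma$. Both scores are at most $\Psi_t<\gamma\Psi_b$. Therefore
\begin{equation}\label{eq:frame}
|\lambda_i(w_t)|\leq\gamma,\qquad\|\res(w_t)\|\leq\gamma\sigma .
\end{equation}
Now set
\[
\widetilde w_t=\frac{w_t+\sum_i(\gamma-\lambda_i(w_t))u_i}{\gamma(d+1)}=\frac{u_0+\dots+u_d}{d+1}+\frac{\res(w_t)}{\gamma(d+1)} .
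\]
By \eqref{eq:frame}, the first expression is a convex combination of points of $W_t$. Hence $y_a,\dots,y_b$ and $\widetilde w_{a+1},\dots,\widetilde w_b$ form a chain. Since $u_i\cdot\Delta_t\geq0$, we also have
\[
w_t\cdot\Delta_t\leq\gamma(d+1)\,\widetilde w_t\cdot\Delta_t .
\]
By the second expression, the vectors $\widetilde w_t$ have diameter at most $2\sigma$. They lie in an affine subspace of dimension at most $m-d$, because $\res$ vanishes at the $d+1$ affinely independent points $u_i$.

The induction hypothesis applies to the new chain. If $d\geq1$, the bound on the dimension has fallen. If $d=0$, the phase is $I_0$, which does not contain $t=1$, so the chain is shorter. Using the parameter $\eta/2$, we get
\begin{align*}
\sum_{t=a+1}^bw_t\cdot\Delta_t&\leq\gamma(d+1)2^{m-d}\Big[e^{\eta/2}\,\widetilde w_b\cdot(y_b-y_a)+\frac{4800}{\eta^2}\cdot2\sigma\Big]\\
&\leq2^mc_d\Big[e^\eta\,\widetilde w_b\cdot(y_b-y_a)+2D\Big]\\
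&\leq2^m\Big[e^\eta\,w_T\cdot(y_b-y_a)+5c_dD\Big].
\end{align*}
The last line uses $\|\widetilde w_b-w_T\|\leq D$, $w_T\cdot(y_b-y_a)\geq0$, $c_d\leq1$ and $e^\eta+2\leq5$.

Sum over the phases. The first terms telescope. By \eqref{eq:weights}, the terms $5c_dD$ add up to at most $1060D/\eta^2$.
\end{proof}

The next lemma shows that each dimension can indeed double the gain.

\begin{lemma}\label{lem:zigzag}
Let $m\geq0$ and $\varepsilon>0$, and let $\Omega\subseteq\R^m$ be nonempty, bounded, open and convex. There are affine functions $f_1,\dots,f_T$ on $\R^m$, points $w_1,\dots,w_T\in\Omega$ and a nonempty open convex set $\Omega'\subseteq\Omega$ such that:
\begin{enumerate}[label=(\roman*)]
\item $f_r(w_t)\geq0$ for $r\leq t$, and every $f_r$ is nonnegative on $\Omega'$;
\item $f_1+\dots+f_T\equiv1$, and every partial sum has a gradient of norm at most $\varepsilon$;
\item $\sum_tf_t(w_t)\geq(1-\varepsilon)2^m$.
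\end{enumerate}
\end{lemma}

\begin{proof}
For $m=0$, take $T=1$ and $f_1=1$. Let $m\geq1$ and assume the result for $m-1$. Call the last coordinate $h$ the height. Since $\varepsilon$ is arbitrary, we may shift and rescale it so that the heights of points of $\Omega$ fill $(0,1)$. Fix a small $\eta>0$, a large integer $k$, and numbers
\[
0=\alpha_0<\alpha_1<\dots<\alpha_{2k}<\eta,\qquad1=\beta_0>\beta_1>\dots>\beta_{2k}>1-\eta .
\]
Let $1/\tau=\sum_{i=1}^k(\beta_{2i-1}-\alpha_{2i})$, so that $1\leq k\tau\leq1/(1-2\eta)$. For $i=1,\dots,2k$, define
\[
\phi_i=\tau(\beta_i-h)\ \text{ if $i$ is odd},\qquad\phi_i=\tau(h-\alpha_i)\ \text{ if $i$ is even}.
\]
These functions sum to $1$, and their partial sums have gradients of norm at most $\tau$.

In stage $i$ we split $\phi_i$ into pieces. The stage starts with an open convex set $\Omega_{i-1}\subseteq\Omega$, whose heights fill $(\alpha_{i-1},\beta_{i-1})$ and on which all earlier pieces are nonnegative. Initially $\Omega_0=\Omega$. If $i$ is odd, let the base $S$ be the slice of $\Omega_{i-1}$ at height $\alpha_i$, and choose an apex $P\in\Omega_{i-1}$ at height $\beta_i$. If $i$ is even, exchange the two heights.

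Apply the induction hypothesis to $S$, within its hyperplane, with a tolerance $\varepsilon'\leq\eta$. This gives functions, points and a set $S'\subseteq S$. Multiply the functions by $\tau(\beta_i-\alpha_i)$, and extend each one affinely to $\R^m$ by requiring that it vanish at $P$. The extended functions sum to $\phi_i$, because the two sides agree on the hyperplane and at $P$. Append these functions and their points to the list, and put
\[
\Omega_i=\{(1-\lambda)w+\lambda P:\ w\in S',\ 0<\lambda<1\}.
\]
This set is open and convex, lies in $\Omega_{i-1}$, and has heights filling $(\alpha_i,\beta_i)$. The new functions are nonnegative on it. The new points lie in $\Omega_{i-1}$, so (i) holds with $\Omega'=\Omega_{2k}$.

Consider a partial sum of the functions on the base, before scaling. Its values on $S'$ lie in $[0,1]$ and its gradient has norm at most $\varepsilon'$. As $S$ is bounded, it differs from some constant $c\in[0,1]$ by an affine function with coefficients $O(\varepsilon')$. Scaling and extension form a linear map that is fixed before $\varepsilon'$ is chosen, and this map sends $c$ to $c\phi_i$. So for small $\varepsilon'$, every partial sum within the stage has a gradient of norm at most $2\tau$. Every partial sum of the whole list then has a gradient of norm at most $3\tau$. This gives (ii) for large $k$.

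Finally, each of the $2k$ stages contributes at least $\tau(1-2\eta)(1-\eta)2^{m-1}$ to the sum in (iii). The total is at least $(1-2\eta)(1-\eta)2^m$, which gives (iii) for small $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:goods}]
We use Lemma \ref{lem:chain} to construct a signal, and Lemma \ref{lem:zigzag} to construct a prior.

\step{Step 1} \emph{The upper bound.} For $j=1,\dots,J$, let $E_j=\{2^j<Y_1\leq2^{j+1}\}$, and let $E_0$ be the complement of their union. Put $v_j=\E[\theta\,;E_j]$. By \eqref{eq:basic}, $\|v_j\|\leq2^{j+1}B_1$ for $j\geq1$. Since $\ot$ is bounded and $\Lambda(2)\leq2B_1$, we can choose $J$ so large that $\|v_0\|\leq3B_1$.

The signal takes the values $k=0,1,2,\dots$ with probabilities $p_k=2^{-k-1}$. A \emph{schedule} $x$ assigns to each $j\in\{1,\dots,J\}$ a probability vector $(x_{jk})_k$ supported on $\{k:k<2^j\}$. On $E_j$, the signal $k$ is sent with probability $x_{jk}$. The events $E_j$, $j\geq1$, that may send $k$ lie in $\{Y_1>k+1\}$, which has probability $e^{-k-1}\leq p_k$. Hence
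\[
x_{0k}=\frac{p_k-\sum_{j\geq1}x_{jk}\PP(E_j)}{\PP(E_0)}
\]
defines a probability vector. On $E_0$ we send $k$ with probability $x_{0k}$. The signal $k$ then has probability $p_k$ and posterior mean $s_k=\omega_k/p_k$, where $\omega_k=\sum_{j\geq0}x_{jk}v_j$.

Fix any mechanism and best response. Let $q_k$ and $u_k$ be the expected allocation and utility after signal $k$, and put $u=\sum_kp_ku_k$. Type $k+1$ can imitate type $k$, and type $0$ can opt out. Thus
\[
u\geq\sum_kp_{k+1}\big[u_k+(s_{k+1}-s_k)\cdot q_k\big]=\frac u2+\sum_k\Big(\omega_{k+1}-\frac{\omega_k}2\Big)\cdot q_k .
\]
Revenue equals $\sum_k\omega_k\cdot q_k-u$. With $q_{-1}=0$, it is therefore at most
\begin{equation}\label{eq:rev}
2\sum_k(\omega_k-\omega_{k+1})\cdot q_k=2\sum_k\omega_k\cdot(q_k-q_{k-1})\leq2\|v_0\|+2\Phi(x,q),
\end{equation}
where
\[
\Phi(x,q)=\sum_{j=1}^J\sum_{k<2^j}x_{jk}\,v_j\cdot(q_k-q_{k-1}).
\]

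Now let $q=(q_k)_{k<2^J}$ be an arbitrary sequence in $[0,1]^n$. We have
\[
\min_x\Phi(x,q)=\sum_{j=1}^J\ \min_{k<2^j}\ v_j\cdot(q_k-q_{k-1}).
\]
Put $w_j=2^{1-j}v_j$ if the $j$th minimum on the right is positive, and $w_j=0$ otherwise. Put $y_j=q_{2^j-1}$ for $j=0,\dots,J$. Then $y_r-y_{r-1}$ is the sum of the $2^{r-1}$ increments $q_k-q_{k-1}$ with $2^{r-1}\leq k<2^r$. It follows that the $y_j$ and $w_j$ form a chain, and that the $j$th minimum is at most $w_j\cdot(y_j-y_{j-1})$. Since $\|w_j\|\leq4B_1$, Lemma \ref{lem:chain} with $m=n$ and $\eta=1$ gives
\[
\min_x\Phi(x,q)\leq2^n(4e+9600)B_1 .
\]

The function $\Phi$ is bilinear on a product of two polytopes. By the minimax theorem, a single schedule $x$ satisfies $\Phi(x,q)\leq2^n(4e+9600)B_1$ for all $q$. Under the corresponding signal, \eqref{eq:rev} bounds the revenue of every mechanism by $20000\cdot2^nB_1$.

\step{Step 2} \emph{The lower bound.} Fix $\eta\in(0,1)$. Identify the hyperplane $\{w:\overline w=1\}$ with $\R^{n-1}$. Its affine functions are the maps $w\mapsto w\cdot\zeta$ with $\zeta\in\R^n$, and the constant $c$ corresponds to $\zeta=c\one$. Let $\Omega$ be a ball around $\one/n$ in this hyperplane, so small that $0<w_j\leq(1+\eta)w_{j'}$ for all coordinates $j,j'$ of its points.

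Lemma \ref{lem:zigzag} gives points $w_t\in\Omega$ and vectors $\zeta_t$ representing the functions $f_t$. Partial sums of the $f_t$ take values in $[0,1]$ on $\Omega'$ and have small gradients. So if the tolerance is small enough, and at most $\eta$, all partial sums of the $\zeta_t$ lie in $[-\eta,1+\eta]^n$. Set $y_0=0$ and
\[
y_t=\frac{\zeta_1+\dots+\zeta_t+\eta(1+t/T)\one}{1+3\eta}\in[0,1]^n\qquad(t=1,\dots,T).
\]
This is a chain with $w_t\cdot\Delta_r>0$ for $r\leq t$, and its gain is $\Gamma\geq(1-\eta)2^{n-1}/(1+3\eta)$.

Let $K=2T/\eta$. Choose $L_1>\log(TK)$ so that $L_1/(L_1-\log(TK))\leq1+\eta$. Then choose $L_1<L_2<\dots<L_T$ increasing so quickly that
\begin{equation}\label{eq:scales}
\frac{w_t\cdot\Delta_r}{L_r}\geq\frac{w_t\cdot\Delta_t}{L_t}\qquad\text{for }r\leq t .
\end{equation}
Put $x_t=L_1+\dots+L_t$ and $P_t=Ke^{-x_t}$, so that $\sum_tP_t<1$. The prior assigns probability $P_t$ to $\theta^t=(L_t/P_t)w_t$ and the remaining probability to $0$.

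Let $Q$ be the path that interpolates linearly between $Q(0)=0$ and the values $Q(x_t)=y_t$, and is constant after $x_T$. With one buyer, $a=Q'$ equals $\Delta_r/L_r$ on the $r$th piece. If $X<x_t$, then \eqref{eq:scales} gives $\theta^t\cdot a(X)\geq w_t\cdot\Delta_t/P_t$. If $X>x_t$, then $\theta^t\cdot a(X)\geq-1/P_t$, because $|w_t\cdot\Delta_r|\leq1$ and the $L_r$ increase. The second event has probability $e^{-x_t}=P_t/K$. Under every joint distribution, therefore,
\[
\E[\theta\cdot a(X)\,;\,\theta=\theta^t]\geq w_t\cdot\Delta_t-2/K .
\]
Lemma \ref{lem:lower} yields $\Pi_1\geq\Gamma-\eta$.

The bundle values $L_t/P_t$ increase with $t$, and $\sum_{r\geq t}P_r\leq TP_t$. So $Y_1\geq x_t-\log(TK)$ on the event $\theta=\theta^t$, and this event contributes $L_t$ to $\E[\ot]$. Hence $\Lambda(z)=0$ for $z<L_1-\log(TK)$, and $\Lambda(z)\leq z+\log(TK)$ for all $z$. By Lemma \ref{lem:formula}, $B_1\leq1+\eta$. Taking $\eta$ small completes the proof.
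\end{proof}

\section{Concluding remarks}

Informational robustness gives a case for bundling that does not depend on symmetry, and the strength of that case depends on competition. With $N\geq2$ buyers and common additive values, bundling loses at most a fraction $1/N$ of the optimal guarantee. With one buyer, the loss factor is at most of order $2^n$ and at most $4+\log\log(eH)$, and each bound has the right order on its own.

These are worst-case comparisons. They do not identify the optimal mechanism for a given asymmetric prior, and the priors that make them tight have very heavy tails. We have also left open the exact constant in Theorem \ref{thm:goods}, and whether a single buyer always has a signal that makes efficient trade optimal at a price within a factor of $B_1$ that depends only on $n$.

\appendix

\section{Missing proofs from the text}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
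Fix $h>0$. For a function $f$ on the nonnegative integers with $f(0)=0$, define
\[
\mathcal Df(A)=\frac1h\Big[\frac{A+N}{A+1}f(A+1)-f(A)\Big].
\]
Let $\nu(A)=\binom{A+N-1}{A}h^N(1+h)^{-A-N}$. Since $\nu(A)(A+N)/(A+1)=(1+h)\nu(A+1)$, telescoping gives
\begin{equation}\label{eq:tele}
\sum_{A<M}\nu(A)\big(f(A)-\mathcal Df(A)\big)=-\frac{1+h}h\,\nu(M)f(M).
\end{equation}
Applying $\mathcal D$ to $A\mapsto Q(hA)$ gives
\[
a_h(A)=\frac{Q(hA+h)-Q(hA)}h+(N-1)\frac{Q(hA+h)}{hA+h},
\]
which is bounded uniformly in $h$ and $A$.

If $\xi_1,\dots,\xi_N$ are independent standard exponential variables, then $A=\sum_i\lfloor\xi_i/\log(1+h)\rfloor$ has law $\nu$, and $hA\to X=\sum_i\xi_i$ as $h\downarrow0$. So $a_h(A)\to a(X)$ almost surely and in $L^1$. Let $V_h$ be the infimum of $\E[\theta\cdot a_h(A)]$ over joint distributions with marginals $F$ and $\nu$. Any such distribution can be glued to this coupling of $A$ and $X$, and $\theta$ is bounded. Given $\varepsilon>0$, we may therefore fix $h$ so that $V_h\geq V(Q)-\varepsilon$.

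By Kantorovich duality for a bounded continuous cost, there are bounded measurable functions $\varphi$ and $b$ with $\sum_A\nu(A)b(A)=0$ such that
\[
\varphi(\theta)\leq\theta\cdot a_h(A)+b(A)\ \text{ for all $A$ and all $\theta\in\operatorname{supp}F$},\qquad\E[\varphi(\theta)]\geq V_h-\varepsilon .
\]
Let $c=2\sup|\varphi|$. Take an integer $M$ so large that $hM\geq2N$ and $Q$ is constant on $[hM,\infty)$. Define $\tau$ recursively by $\tau(0)=0$ and
\[
\tau(A)-\mathcal D\tau(A)=b(A)-\delta\qquad(A<M).
\]
By \eqref{eq:tele}, the constant $\delta$ can be chosen so that $\tau(M)=c$, and this $\delta$ tends to $0$ as $M\to\infty$. Put $\tau(A)=c$ for $A>M$.

In the mechanism, buyer $i$ sends $m_i\in\{0,\dots,M\}$. With $A=\sum_im_i$, he receives $(m_i/A)Q(hA)$ and pays $(m_i/A)\tau(A)$, where $0/0=0$. The message $0$ is an opt-out message. Let $Z$ be the sum over buyers of the ex post gain from unilaterally replacing $m_i$ by $\min\{m_i+1,M\}$. In any equilibrium under any information structure, $\E[Z]\leq0$. Revenue is thus at least $\E[\tau(A)+Z/h]$.

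If $A<M$, every buyer can raise his message, and
\[
\tau(A)+Z/h=\theta\cdot a_h(A)+\tau(A)-\mathcal D\tau(A)\geq\varphi(\theta)-\delta .
\]
If $A\geq M$, a deviation changes only the buyer's share of a fixed allocation and of the payment $c$. The changes in shares are nonnegative and sum to at most $(N-1)/(A+1)$. So
\[
\tau(A)+Z/h\geq c-\frac{c(N-1)}{h(A+1)}\geq\frac c2\geq\varphi(\theta).
\]
The guarantee is therefore at least $V(Q)-2\varepsilon-|\delta|$. Let $M\to\infty$ and then $\varepsilon\downarrow0$. If $Q$ is always a multiple of $\one$, these are bundling mechanisms.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:range}]
Put $z=\log(eH)\geq1$. We split $R_2=\E[\ot/Y_2]$ according to the value of $Y_1$ and use \eqref{eq:basic} in each part.

As functions of $U$, $\ot$ is nondecreasing and $1/Y_2$ is decreasing. Chebyshev's covariance inequality on the event $\{Y_1\leq1\}$, together with $\E[1/Y_2]=1$, gives
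\[
\E[\ot/Y_2\,;\,Y_1\leq1]\leq\frac{\Lambda(1)}{1-e^{-1}}\leq2B_1 .
\]
Next, $Y_2\geq Y_1$ and integration by parts give
\[
\E[\ot/Y_2\,;\,1<Y_1\leq z]\leq\frac{\Lambda(z)}z+\int_1^z\frac{\Lambda(y)}{y^2}\td y\leq(1+\log z)B_1 .
\]
Finally, $\E[\ot\,;Y_1>z]\leq H\om e^{-z}=\om/e$. Hence $\Lambda(z)\geq(1-1/e)\om\geq\om/e$, and
\[
\E[\ot/Y_2\,;\,Y_1>z]\leq\Lambda(z)/z\leq B_1 .
\]
Adding the three bounds and using Theorem \ref{thm:comp} proves the inequalities.

For the lower bound, take the prior in Step 2 of the proof of Theorem \ref{thm:comp} with $N=1$. It has $1\leq\ot\leq e^{z_n}$, and the first inequality in \eqref{eq:exB} gives $B_1\leq1$. The choice $n=\lfloor(\log\log H-\log z_0)/\log\rho\rfloor$ ensures $\ot\leq H\om$. By \eqref{eq:exP}, these priors satisfy
\[
\liminf_{H\to\infty}\frac{\Pi_1/B_1}{\log\log H}\geq\frac{1-1/\rho-2/z_0}{\log\rho}.
\]
The right side tends to $1$ as $z_0\to\infty$ and then $\rho\downarrow1$.
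\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:formula}]
Let $\beta=\sup_z\Lambda(z)/z$. By \eqref{eq:basic}, $\beta\leq B_1$. Also $\beta\leq\om$, because $\Lambda(z)\leq(1-e^{-z})\om$. Choose $z^*\geq0$ with $\beta(1+z^*)=\om$, and let $S=\beta\exp(\min\{Y_1,z^*\})$, which has mean $\om$.

For $z\leq z^*$ we have $\E[S\,;Y_1\leq z]=\beta z\geq\Lambda(z)$. For $z\geq z^*$,
\[
\E[S\,;Y_1\leq z]-\Lambda(z)=\E[\ot\,;Y_1>z]-\beta e^{z^*}e^{-z}.
\]
The right side is a concave function of $e^{-z}$ that vanishes at $0$ and is nonnegative at $e^{-z^*}$, so it is nonnegative in between. Thus the integrated quantile function of $S$ lies above that of $\ot$, and their means agree. It follows that the law of $S$ is a mean-preserving contraction of the law of $\ot$, and so it is the law of the posterior mean of $\ot$ under some signal.

Under this signal, no posted price for the bundle earns more than $\beta$. A posted price is optimal for a single good \citep{My}, so no bundling mechanism earns more than $\beta$. In particular, $B_1\leq\beta$.
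\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mono}]
By Theorem \ref{thm:goods}, there is a prior $F$ with finite support such that $nB_1(F)\leq(n2^{1-n}+\varepsilon)\Pi_1(F)$. Use the signal of Lemma \ref{lem:formula}, and let $s$ be the posterior mean. In a monotone mechanism, the buyer has a best response in which he pays no more at $s$ than he would at $\os\one$. A buyer with posterior mean $\os\one$ cares only about the average of his allocation probabilities. In effect he buys a single good worth $n\os$, so his expected payment is at most $nB_1(F)$. This proves part (1).

Under $F'$, only the average allocation probability matters, so $\Pi_1(F')=B_1(F')$. The bundle is now worth $n\ot$, so $B_1(F')=nB_1(F)$. This proves part (2).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Awerbuch and Kleinberg(2008)]{AK}
Awerbuch, B. and R. Kleinberg (2008): ``Online Linear Optimization and Adaptive Routing,'' \emph{Journal of Computer and System Sciences}, 74, 97--114.

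\bibitem[Ben Moshe, Hart, and Nisan(2024)]{BHN}
Ben Moshe, R., S. Hart, and N. Nisan (2024): ``Monotonic Mechanisms for Selling Multiple Goods,'' arXiv:2210.17150.

\bibitem[Briest et~al.(2015)]{BCKW}
Briest, P., S. Chawla, R. Kleinberg, and S.~M. Weinberg (2015): ``Pricing Lotteries,'' \emph{Journal of Economic Theory}, 156, 144--174.

\bibitem[Brooks and Du(2021)]{BD21}
Brooks, B. and S. Du (2021): ``Optimal Auction Design with Common Values: An Informationally Robust Approach,'' \emph{Econometrica}, 89, 1313--1360.

\bibitem[Brooks and Du(2024)]{BD24}
Brooks, B. and S. Du (2024): ``On the Structure of Informationally Robust Optimal Mechanisms,'' \emph{Econometrica}, 92, 1391--1438.

\bibitem[Bubeck et~al.(2020)]{BKLLS}
Bubeck, S., B. Klartag, Y.~T. Lee, Y. Li, and M. Sellke (2020): ``Chasing Nested Convex Bodies Nearly Optimally,'' in \emph{Proceedings of the ACM-SIAM Symposium on Discrete Algorithms}.

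\bibitem[Bulow and Klemperer(1996)]{BK}
Bulow, J. and P. Klemperer (1996): ``Auctions versus Negotiations,'' \emph{American Economic Review}, 86, 180--194.

\bibitem[Che and Zhong(2022)]{CZ}
Che, Y.-K. and W. Zhong (2022): ``Robustly Optimal Mechanisms for Selling Multiple Goods,'' arXiv:2105.02828.

\bibitem[Deb and Roesler(2021)]{DR21}
Deb, R. and A.-K. Roesler (2021): ``Multi-Dimensional Screening: Buyer-Optimal Learning and Informational Robustness,'' arXiv:2105.12304.

\bibitem[Deb and Roesler(2024)]{DR24}
Deb, R. and A.-K. Roesler (2024): ``Multi-Dimensional Screening: Buyer-Optimal Learning and Informational Robustness,'' \emph{Review of Economic Studies}, 91, 2744--2770.

\bibitem[Du(2018)]{Du}
Du, S. (2018): ``Robust Mechanisms under Common Valuation,'' \emph{Econometrica}, 86, 1569--1588.

\bibitem[Eden et~al.(2017)]{EFFTW}
Eden, A., M. Feldman, O. Friedler, I. Talgam-Cohen, and S.~M. Weinberg (2017): ``The Competition Complexity of Auctions: A Bulow--Klemperer Result for Multi-Dimensional Bidders,'' in \emph{Proceedings of the ACM Conference on Economics and Computation}.

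\bibitem[Hart and Nisan(2019)]{HN}
Hart, S. and N. Nisan (2019): ``Selling Multiple Correlated Goods: Revenue Maximization and Menu-Size Complexity,'' \emph{Journal of Economic Theory}, 183, 991--1029.

\bibitem[Hart and Reny(2015)]{HR}
Hart, S. and P.~J. Reny (2015): ``Maximal Revenue with Multiple Goods: Nonmonotonicity and Other Observations,'' \emph{Theoretical Economics}, 10, 893--922.

\bibitem[Huang(2026)]{Huang}
Huang, Y. (2026): ``A Bulow--Klemperer Theorem for Bundling and Improved Approximation Bounds for Simple Auctions,'' arXiv:2610.24973.

\bibitem[Milgrom and Weber(1985)]{MW}
Milgrom, P.~R. and R.~J. Weber (1985): ``Distributional Strategies for Games with Incomplete Information,'' \emph{Mathematics of Operations Research}, 10, 619--632.

\bibitem[Myerson(1981)]{My}
Myerson, R.~B. (1981): ``Optimal Auction Design,'' \emph{Mathematics of Operations Research}, 6, 58--73.

\bibitem[Pernoud and Yang(2026)]{PY}
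Pernoud, A. and F. Yang (2026): ``Bundling against Learning,'' arXiv:2509.16396.

\bibitem[Roesler and Szentes(2017)]{RS}
Roesler, A.-K. and B. Szentes (2017): ``Buyer-Optimal Learning and Monopoly Pricing,'' \emph{American Economic Review}, 107, 2072--2080.

\end{thebibliography}

\end{document}
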